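# Paying for the Assignment: Sharp Dimension-Free Rates for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting $K$ subspaces of dimension $d$ to $N$ samples is a basic way to learn low-dimensional structure, yet its worst-case sample complexity has been known only up to logarithmic factors. We show that, over distributions on the unit ball of a Hilbert space, the worst-case generalization gap has order exactly $\sqrt{Kd\log K/N}$ once $N\ge 2Kd\log^2K$. For large $K$ and $d\ge\log K$, the minimax excess risk has the same order. Thus no power of $\log N$ is needed, while the factor $\log K$ cannot be avoided by any learner. The upper bound comes from a general contraction inequality: the Rademacher complexity of convex losses over a Hilbert ball is at most a constant times the radius times the root mean square Gaussian width of their gradient sets, divided by $\sqrt N$. This inequality also gives bounds for affine flats and multiclass linear prediction.

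## 1 Introduction

High-dimensional data are often well approximated by a union of low-dimensional subspaces. Subspace clustering, also called projective clustering, learns such a union by minimizing the average squared distance from each sample to its nearest subspace [BM00, Vid11]. With one subspace, this is principal component analysis (PCA), whose risk converges at rate $\sqrt{d/N}$ in any ambient dimension. With several subspaces, the model also chooses how to assign the samples, and it can use this choice to overfit.

The cost of that choice has not been determined. The analysis in [CPR12] gives the rate $K\sqrt{d/N}$. The results of [FMN16] reduce the dependence on $K$ to $\sqrt K$, at the price of powers of $\log N$. On the other side, [BLST23] proves a lower bound of order $\sqrt{Kd/N}$. As $N$ grows, these bounds leave the coefficient of $\sqrt{d/N}$ anywhere between $\sqrt K$ and $K$. This leads to the following question:

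<p align="center"><em>Exactly how many samples are needed to fit K subspaces of dimension d to an arbitrary distribution?</em></p>

### 1.1 Our Contributions

We prove an upper bound of order $\sqrt{Kd\log(2K)/N}$ for all $K$, $d$ and $N$ (Theorem 2). It matches the worst-case generalization gap for every subspace dimension (Theorem 3). It also matches the minimax excess risk for large $K$ and $d\ge\log K$ (Theorem 4). In that range, $\Theta(Kd\log K/\epsilon^2)$ samples are necessary and sufficient for a small excess risk $\epsilon$. Two ingredients drive these results.

- *A contraction inequality for convex losses.* Theorem 1 bounds Rademacher complexity by the Gaussian widths of the gradient sets, with no logarithmic loss. The proof describes the parameter at successively finer resolutions. The nonlinear error at each resolution is charged to the information revealed about a sample's assignment, which totals at most $\log K$.
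- *A distribution with many exactly optimal clusterings.* We construct a point set whose optimal clusterings can adapt to order $Kd\log K$ independent signs. Their optimality is certified against all subspaces, so the minimax lower bound holds at every sample size.

For $d<\log K$, our minimax bounds still differ by a factor of order $\sqrt{(\log K)/d}$.

### 1.2 Notation and Organization

**Notation.** Logarithms are natural unless a base is shown, and $c,C,C_0$ are positive absolute constants. We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and $\|u\|_Q^2=u^TQu$. The vector $\varepsilon$ is uniform on $\{\pm1\}^N$. The Shannon entropy of a finite partition $\mathcal F$ is $H(\mathcal F)$.

**Organization.** Section 2 defines the problem, and Section 3 states the results. Section 4 compares them with earlier work, Section 5 gives further consequences, and Section 6 lists open questions. The appendices contain the proofs.

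## 2 Problem Setup

### 2.1 Subspace Clustering as Risk Minimization

Let $x^{(1)},\dots,x^{(N)}$ be independent samples from a distribution $P$ on the unit ball of $\ell_2$. A model $\mathbf S=(S_1,\dots,S_K)$ consists of $K$ linear subspaces of dimension at most $d$, where $d\ge1$. Its loss, risk and empirical risk are
$$
\ell(x,\mathbf S)=\min_{k\in[K]}\operatorname{dist}^2(x,S_k),\qquad L_P(\mathbf S)=\mathbb E_{x\sim P}\,\ell(x,\mathbf S),\qquad L_N(\mathbf S)=\frac1N\sum_{i=1}^N\ell(x^{(i)},\mathbf S).
$$

**Definition 1.** The worst-case generalization gap and the minimax excess risk are
$$
\mathrm{Gap}(K,d,N)=\sup_P\ \mathbb E\sup_{\mathbf S}|L_P(\mathbf S)-L_N(\mathbf S)|,
$$
$$
\mathrm{Exc}(K,d,N)=\inf_{\hat{\mathbf S}}\sup_P\Big(\mathbb E\,L_P(\hat{\mathbf S})-\inf_{\mathbf S}L_P(\mathbf S)\Big),
$$
where $\hat{\mathbf S}$ ranges over all possibly randomized learners that output a model.

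Empirical risk minimization shows that $\mathrm{Exc}\le2\,\mathrm{Gap}$. Both quantities are at most $1$.

### 2.2 Gradient Sets and Their Width

**Definition 2.** Let $\mathcal B$ be a ball centered at the origin of a real Hilbert space. A set $G$ is a *gradient set* of $\phi:\mathcal B\to\mathbb R$ if, for each $w\in\mathcal B$, some $g\in G$ satisfies
$$
\phi(w')\ge\phi(w)+\langle g,w'-w\rangle\qquad\text{for all }w'\in\mathcal B. \tag{1}
$$
Its *width* is $\gamma(G)=\sup_T\mathbb E\max_{g\in T}|\langle Z,g\rangle|$. Here $T$ ranges over finite subsets of $G$, and $Z$ is standard Gaussian on the span of $T$.

A maximum of $K$ affine functions has its $K$ slopes as a gradient set. If the slopes have norm at most $1$, the width is at most $\sqrt{2\log(2K)}$.

## 3 Sample Complexity Analysis for Subspace Clustering

This section establishes two facts.

> - Uniform convergence holds at rate $\sqrt{Kd\log K/N}$, and this rate is sharp.
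> - For large $K$ and $d\ge\log K$, no learner improves on it.

### 3.1 A Warm-Up Study: A Single Subspace

If $\Pi$ is the orthogonal projection onto $S$, then
$$
\operatorname{dist}^2(x,S)=\|x\|^2-\langle\Pi,xx^T\rangle,\qquad\|\Pi\|_F^2\le d.
$$
For $K=1$, the loss is therefore affine in a parameter of norm at most $\sqrt d$. Symmetrization and Cauchy–Schwarz give $\mathrm{Gap}(1,d,N)\le C\sqrt{d/N}$.

For general $K$, the parameter $(\Pi_1,\dots,\Pi_K)$ has norm at most $\sqrt{Kd}$, and the loss involves a maximum of $K$ linear functions of it. The task is to find the cost of this maximum.

### 3.2 Upper Bounds for Multiple Subspaces

**Theorem 1.** *Let $\mathcal B$ have radius $R$, and let $\phi_i:\mathcal B\to\mathbb R$ have gradient set $G_i$ for each $i\in[N]$. Then*
$$
\mathbb E\sup_{w\in\mathcal B}\sum_{i=1}^N\varepsilon_i\phi_i(w)\le CR\Big(\sum_{i=1}^N\gamma(G_i)^2\Big)^{1/2}.
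$$

**Theorem 2.** *For all $K,d,N\ge1$,*
$$
\mathrm{Gap}(K,d,N)\le C\sqrt{\frac{Kd\log(2K)}{N}}.
$$

Both theorems are proved in Appendix A. We comment on two aspects.

- *Why $\log K$ is paid only once.* A covering argument pays for the maximum at every resolution. In our proof, the additional cost at a resolution is proportional to the new information that it reveals about the maximizing index. The chain rule bounds the sum of these costs.
- *Range of the inequality.* Theorem 1 gives the order $R\sqrt N$ for convex $1$-Lipschitz functions of one unit-norm linear form. It gives $R\sqrt{Nn}$ for arbitrary convex $1$-Lipschitz functions on $\mathbb R^n$, and $R\sqrt{N\log(2K)}$ for maxima of $K$ unit-norm linear forms. The set $G_i$ may differ from sample to sample.

### 3.3 Matching Lower Bounds

**Theorem 3.** *If $K\ge4$, $d\ge1$ and $N\ge2Kd\log^2K$, then*
$$
\mathrm{Gap}(K,d,N)\ge c\sqrt{\frac{Kd\log K}{N}}.
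$$

A large generalization gap could come from models that no good learner would output. The next theorem applies to every learner.

**Theorem 4.** *If $K,d\ge C_0$, then for every $N\ge1$,*
$$
\mathrm{Exc}(K,d,N)\ge c\min\left\{1,\sqrt{\frac{Kd\,\min\{d,\log K\}}{N}}\right\}.
$$
*In particular, if also $d\ge\log K$, both $\mathrm{Exc}$ and $\mathrm{Gap}$ have order $\min\{1,\sqrt{Kd\log K/N}\}$.*

The proofs appear in Appendix B. They have the following features.

- *Source of the logarithm.* Both constructions arrange the points in a grid and give each column a pattern of up to order $\log K$ signs. There are enough subspaces to group most columns by their patterns. A model can therefore adapt to a column's entire pattern while spending only a constant number of dimensions on it in Theorem 4.
- *Ambient dimension.* The distributions in Theorem 4 are finitely supported in dimension $O(Kd)$.

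## 4 Discussion on Related Results

**Rates for clustering.** For $K$-means, [BLL98] gives the lower bound $\sqrt{K/N}$ in high dimension, and [BDL08] gives the dimension-free upper bound $K/\sqrt N$. The upper bound was improved in [FMN16, AC21], and [CLS25] obtained the excess-risk rate $\sqrt{K\log K/N}$. Our method recovers that rate, which we do not claim as new. For subspaces, Theorem 2 improves on both [CPR12] and [FMN16]. Theorem 4 shows that the lower bound of [BLST23] is not the true rate.

**Vector contraction.** Maurer's inequality [Mau16] charges a factor $\sqrt K$ for a maximum of $K$ coordinates. The bounds in [FR19, LDZK19, AK24] use the $\ell_\infty$ geometry to improve the dependence on $K$, but they carry powers of $\log N$. Theorem 1 removes these powers for convex losses over a Hilbert ball. Several of the earlier results also cover nonconvex losses or more general parameter sets, which ours does not.

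**Proof techniques.** Our partitions are entropy-constrained quantizers [CLG89]. Spending entropy to split a measure into concentrated pieces is an idea used, for example, in [Aus18]. We also use information bounds for selection bias [RZ16] and information-theoretic chaining [AAV18]. Sharing a squared-norm budget among scales is related to Talagrand's ellipsoid theorem [Tal21] and its treatment in [Han18]. The additional step here is a second budget, for the information revealed about each sample's subgradient.

For the lower bounds, the choice between one and two representatives for a group of points goes back to [BLL98]. A related $K\log K$ phenomenon occurs in the VC dimension of unions [EA07].

## 5 Further Implications of the Results

### 5.1 Affine Flats and $K$-Means

**Corollary 1.** *Replace the subspaces in Definition 1 by affine flats of dimension at most $d\ge0$ that meet the unit ball. The worst-case gap is at most $C\sqrt{K(d+1)\log(2K)/N}$. This is sharp up to a constant when $K\ge4$ and $N\ge2K(d+1)\log^2K$.*

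The case $d=0$ is $K$-means. Appendices A.4 and B.1 include the proof.

### 5.2 Multiclass Linear Prediction

**Corollary 2.** *Let each $\psi(\cdot,y):\mathbb R^K\to\mathbb R$ be convex and $\Lambda$-Lipschitz in $\ell_\infty$, and let $\|x\|\le1$. Then*
$$
\mathbb E\sup_{\|W\|_F\le R}\Big(\mathbb E\,\psi(Wx,y)-\frac1N\sum_{i=1}^N\psi(Wx^{(i)},y^{(i)})\Big)\le C\Lambda R\sqrt{\frac{\log(2K)}{N}}.
$$

Indeed, $\{px^T:\|p\|_1\le\Lambda\}$ is a gradient set of width at most $\Lambda\sqrt{2\log(2K)}$, so symmetrization and Theorem 1 apply. The multinomial logistic loss and the multiclass hinge loss satisfy the assumption with $\Lambda=2$.

## 6 Conclusion & Future Directions

We determined the worst-case uniform convergence rate of subspace clustering and showed that it is also the minimax rate when $d\ge\log K$. Two questions remain. First, the exact minimax rate for $d=o(\log K)$, including $K$-means, is not settled here. Second, the width in Theorem 1 accounts for all possible gradients. A localized version could give faster rates when the optimal clustering has small risk.

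## Appendix A. Proofs in Section 3.2

To prove Theorem 1, it suffices to bound $\mathbb E\sum_i\varepsilon_i\phi_i(W)$ for an arbitrary map $W=W(\varepsilon)$ into $\mathcal B$. Choose $g_i(\varepsilon)\in G_i$ satisfying (1) at $W(\varepsilon)$.

Apply Lemma 4 in Appendix C to the finitely many values of $g_i$. We obtain vectors $z_{ij}$ for $j\ge2$, numbers $\rho_i\le C\gamma(G_i)$, and random labels $J_i\ge2$ such that
$$
\|z_{ij}\|^2\le\frac{\rho_i^2}{\log j},\qquad\mathbb E[z_{iJ_i}\mid\varepsilon]=g_i. \tag{2}
$$
By rescaling, assume $R=1$ and $\sum_i\rho_i^2=1$. We only pair $g_i$ and $z_{ij}$ with vectors in the span of the values of $W$. We therefore project them onto this finite-dimensional span and work there.

For $l\ge0$, define
$$
\Sigma=\sum_i\sum_{j\ge2}j^{-2}z_{ij}z_{ij}^T,\qquad t_l=4^{l-2},\qquad Q_l=t_lI+t_l^2\Sigma.
$$
Let $(\lambda_a,v_a)$ be orthonormal eigenpairs of $\Sigma$, and put $\omega_a=\mathbb E\langle W,v_a\rangle^2$. Since $\sum_{j\ge2}1/(j^2\log j)<1$, we have
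$$
\sum_a\lambda_a\le1,\qquad\sum_a\omega_a\le1.
$$

### A.1 Successive Quantization

Let $\mathcal F_0$ be the trivial partition of $\{\pm1\}^N$. For $l\ge1$, let $\mathcal F_l$ minimize
$$
H(\mathcal F)+\mathbb E\big\|W-\mathbb E[W\mid\mathcal F]\big\|_{Q_l}^2 \tag{3}
$$
among the finitely many refinements of $\mathcal F_{l-1}$. Write $U_l=\mathbb E[W\mid\mathcal F_l]$ and $D_l=U_l-U_{l-1}$.

**Lemma 1.** *The following statements hold.*

*(i) For every $l\ge0$ and $v\ne0$,*
$$
\mathbb E\left[\exp\left(\frac{\langle v,W-U_l\rangle^2}{8\|v\|_{Q_l^{-1}}^2}\right)\,\middle|\,\mathcal F_l\right]\le2.
$$
*Consequently, $\operatorname{Cov}(W\mid\mathcal F_l)\preceq8Q_l^{-1}$, and $U_l=W$ for all large $l$.*

*(ii) $\sum_{l\ge1}H(\mathcal F_l)/t_l\le42$.*

**Proof.** (i) Normalize $\|v\|_{Q_l^{-1}}=1$ and put $\xi=\langle v,W-U_l\rangle$. For $l=0$, we have $Q_0\preceq I/8$ and $\|W-U_0\|\le2$. Hence $|\xi|\le1$, which suffices.

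Let $l\ge1$. Fix a cell $A$ of $\mathcal F_l$ and a subset $B\subset A$ of conditional probability $p\in(0,1)$. Splitting $A$ into $B$ and $A\setminus B$ increases the entropy by at most $\mathbb P(A)\,p\log(e/p)$. It decreases the second term of (3) by at least $\mathbb P(A)\,p\,\|\mathbb E[W\mid B]-U_l\|_{Q_l}^2$. Optimality therefore gives
$$
\|\mathbb E[W\mid B]-U_l\|_{Q_l}^2\le\log(e/p).
$$
For $s>0$, take $B=A\cap\{\xi\ge s\}$. This is a proper subset of $A$ because $\xi$ has conditional mean zero. If it is nonempty, Cauchy–Schwarz gives $s^2\le\log(e/p)$. Treating $-\xi$ in the same way, we get $\mathbb P(|\xi|\ge s\mid A)\le2e^{1-s^2}$. Thus
$$
\mathbb E[e^{\xi^2/8}\mid A]\le1+\int_0^\infty\tfrac18e^{u/8}\cdot2e^{1-u}\,du=1+\frac{2e}{7}<2.
$$
The covariance bound follows from $e^u\ge1+u$. It implies $\mathbb E\|W-U_l\|^2\to0$. Nested partitions of a finite set eventually stabilize, so $U_l=W$ for large $l$.

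(ii) Comparing $\mathcal F_l$ with $\mathcal F_{l-1}$ in (3) gives
$$
\frac{H(\mathcal F_l)-H(\mathcal F_{l-1})}{t_l}\le\frac{\mathbb E\|D_l\|_{Q_l}^2}{t_l}=\mathbb E\|D_l\|^2+t_l\sum_a\lambda_a\mathbb E\langle D_l,v_a\rangle^2.
$$
Martingale increments are orthogonal, so $\sum_l\mathbb E\|D_l\|^2\le1$. By part (i) at level $l-1$,
$$
t_l\lambda_a\mathbb E\langle D_l,v_a\rangle^2\le\min\{t_l\lambda_a\omega_a,\ 128/t_l\}.
$$
Summing two geometric series bounds the sum over $l$ by $\frac83\sqrt{128\lambda_a\omega_a}$. By Cauchy–Schwarz, the sum of these bounds over $a$ is at most $\frac83\sqrt{128}$. Finally,
$$
\sum_{l\ge1}\frac{H(\mathcal F_l)}{t_l}=\frac43\sum_{l\ge1}\frac{H(\mathcal F_l)-H(\mathcal F_{l-1})}{t_l}\le\frac43\Big(1+\frac83\sqrt{128}\Big)\le42.\qquad\blacksquare
$$

### A.2 The Information Revealed About the Labels

Put $p_{ij}=\mathbb P(J_i=j)$, and ignore pairs with $p_{ij}=0$. Let $A_m$ be the cell of $\mathcal F_m$ containing $\varepsilon$. Define
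$$
\kappa_m(i,j)=\mathbb E\left[\log\frac{\mathbb P(A_m\mid A_{m-1},J_i=j)}{\mathbb P(A_m\mid A_{m-1})}\,\middle|\,J_i=j\right],\qquad I_m=\sum_{i,j}p_{ij}\|z_{ij}\|^2\kappa_m(i,j).
$$
Each $\kappa_m(i,j)$ is an average of relative entropies, so it is nonnegative.

**Lemma 2.** *We have $\sum_{m\ge1}I_m\le3$. Moreover, for every fixed vector $y$,*
$$
\mathbb E[\langle y,D_m\rangle^2\mid J_i=j]\le8\|y\|_{Q_{m-1}^{-1}}^2\big(1+\kappa_m(i,j)\big). \tag{4}
$$

**Proof.** The logarithms telescope, and $\mathbb P(A\mid J_i=j)\le\mathbb P(A)/p_{ij}$ for every event $A$. Hence $\sum_m\kappa_m(i,j)\le\log(1/p_{ij})$. Using (2) and the inequality $p\log(1/p)\le2p\log j+1/(ej^2)$, we obtain
$$
\sum_mI_m\le\sum_i\rho_i^2\sum_{j\ge2}\Big(2p_{ij}+\frac1{ej^2\log j}\Big)\le3.
$$

For (4), assume $y\ne0$ and set $h=\langle y,D_m\rangle^2/(8\|y\|_{Q_{m-1}^{-1}}^2)$. Since $D_m=\mathbb E[W-U_{m-1}\mid\mathcal F_m]$, Jensen's inequality and Lemma 1(i) give $\mathbb E[e^h\mid\mathcal F_{m-1}]\le2$.

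The variable $h$ is a function of $A_m$. Apply the entropy inequality
$$
\mathbb E_\nu h\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^h,
$$
where $\nu$ is the law of $A_m$ given $(A_{m-1},J_i=j)$ and $\mu$ is its law given $A_{m-1}$. Averaging over $A_{m-1}$ given $J_i=j$ proves (4). ∎

**Proposition 1.** *Let $e_l^2=\sum_i\mathbb E\operatorname{Var}(\phi_i(W)\mid\mathcal F_l)$. Then $\sum_{l\ge0}t_le_l^2\le756$.*

**Proof.** Fix $l$. Conditionally on $\mathcal F_l$, draw a copy $W'$ of $W$ independently of $\varepsilon$ and the labels. Exchangeability, (1), and Jensen's inequality with (2) give
$$
\begin{aligned}
\mathbb E\operatorname{Var}(\phi_i(W)\mid\mathcal F_l)&=\mathbb E\big(\phi_i(W)-\phi_i(W')\big)_+^2\le\mathbb E\langle z_{iJ_i},W-W'\rangle^2\\
&=\mathbb E\langle z_{iJ_i},W-U_l\rangle^2+\mathbb E\langle z_{iJ_i},W'-U_l\rangle^2.
\end{aligned} \tag{5}
$$
The cross term vanishes because $W'-U_l$ has mean zero given $(\varepsilon,J_i)$.

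Let $\Pi_{lj}$ project onto the eigenvectors $v_a$ with $t_l\lambda_a\le j^{-4}$. Split $z_{ij}=\Pi_{lj}z_{ij}+y_{ij}^l$.

*Small eigenvalues.* For every vector $u$ and every choice of labels,
$$
\sum_i\langle\Pi_{lJ_i}z_{iJ_i},u\rangle^2\le\sum_{j\ge2}j^2\,u^T\Pi_{lj}\Sigma\Pi_{lj}u.
$$
For both $u=W-U_l$ and $u=W'-U_l$, the expectation of the right side is at most
$$
b_l:=\sum_{j\ge2}j^2\sum_{a:\,t_l\lambda_a\le j^{-4}}\lambda_a\omega_a.
$$
Summing a geometric series in $l$ yields
$$
\sum_lt_lb_l\le\frac43\sum_{j\ge2}j^{-2}\le1. \tag{6}
$$

*Large eigenvalues.* Put $s_l^2=\sum_{i,j}p_{ij}\|y_{ij}^l\|_{Q_l^{-1}}^2$. For fixed $i$ and $j$,
$$
\sum_lt_l\|y_{ij}^l\|_{Q_l^{-1}}^2=\sum_a\langle z_{ij},v_a\rangle^2\sum_{l:\,t_l\lambda_a>j^{-4}}\frac1{1+t_l\lambda_a}.
$$
At most $3\log j+1$ terms of the inner sum have $t_l\lambda_a\le1$, and the remaining terms sum to at most $4/3$. The inner sum is therefore at most $7\log j$. By (2),
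$$
\sum_lt_ls_l^2\le7. \tag{7}
$$
Conditional independence and Lemma 1(i) give
$$
\sum_i\mathbb E\langle y_{iJ_i}^l,W'-U_l\rangle^2\le8s_l^2. \tag{8}
$$

It remains to treat $W-U_l=\sum_{m>l}D_m$, which can depend on the labels. For $m>l$, we have $Q_{m-1}\succeq(t_{m-1}/t_l)Q_l$ and $Q_{m-1}\succeq t_{m-1}I$. Thus (4) implies
$$
\sum_i\mathbb E\langle y_{iJ_i}^l,D_m\rangle^2\le\frac8{t_{m-1}}\big(t_ls_l^2+I_m\big).
$$
By Cauchy–Schwarz, $(\sum_{m>l}a_m)^2\le\sum_{m>l}2^{m-l}a_m^2$. Hence
$$
t_l\sum_i\mathbb E\langle y_{iJ_i}^l,W-U_l\rangle^2\le32\sum_{m>l}2^{-(m-l)}\big(t_ls_l^2+I_m\big). \tag{9}
$$
By (7) and Lemma 2, the sum of (9) over $l$ is at most $32(7+3)=320$.

Apply $(a+b)^2\le2a^2+2b^2$ to both terms of (5). Equations (6)–(9) then give
$$
\sum_lt_le_l^2\le4+2\cdot56+2\cdot320=756.\qquad\blacksquare
$$

### A.3 Proof of Theorem 1

For an event $A$ of positive probability, put $u=\mathbb E[\varepsilon\mid A]$. Jensen's inequality gives
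$$
e^{\|u\|^2}\le\mathbb E[e^{\langle u,\varepsilon\rangle}\mid A]\le e^{\|u\|^2/2}/\mathbb P(A).
$$
Taking logarithms and averaging over cells shows that $\mathbb E\|\mathbb E[\varepsilon\mid\mathcal F_l]\|^2\le2H(\mathcal F_l)$.

Let $f=(\phi_i(W))_{i\le N}$ and $f_l=\mathbb E[f\mid\mathcal F_l]$. Then $f_0$ is deterministic, $f_l=f$ for large $l$, and $\mathbb E\|f_l-f_{l-1}\|^2\le e_{l-1}^2$. Using Cauchy–Schwarz twice,
$$
\mathbb E\langle\varepsilon,f\rangle=\sum_{l\ge1}\mathbb E\langle\varepsilon,f_l-f_{l-1}\rangle\le\sum_{l\ge1}\sqrt{2H(\mathcal F_l)}\,e_{l-1}\le\Big(2\sum_{l\ge1}\frac{H(\mathcal F_l)}{t_l}\Big)^{1/2}\Big(4\sum_{l\ge0}t_le_l^2\Big)^{1/2}.
$$
By Lemma 1(ii) and Proposition 1, this is at most $504$. Undoing the normalization gives the bound $504R(\sum_i\rho_i^2)^{1/2}$. ∎

### A.4 Proof of Theorem 2

We treat affine flats, which also proves the upper bound in Corollary 1. Write $S_k=c_k+\operatorname{range}(\Pi_k)$ with $\Pi_kc_k=0$ and $\|c_k\|\le1$. Set
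$$
\Phi(x)=(xx^T,x,1),\qquad w_k=(\Pi_k,2c_k,-\|c_k\|^2).
$$
Then
$$
\ell(x,\mathbf S)=\|x\|^2-\max_k\langle w_k,\Phi(x)\rangle,\qquad\|\Phi(x)\|^2\le3,\qquad\sum_k\|w_k\|^2\le K(d+5).
$$
Condition on the samples. The function $\phi_i(w)=\max_k\langle w_k,\Phi(x^{(i)})\rangle$ of $w=(w_1,\dots,w_K)$ has a gradient set of width at most $\sqrt{6\log(2K)}$.

Let $\mathcal B$ have radius $\sqrt{K(d+5)}$. Since $\phi_i(0)=0$, the expected supremum of $|\sum_i\varepsilon_i\phi_i|$ over $\mathcal B$ is at most twice the one-sided expected supremum. Also, $\mathbb E|\sum_i\varepsilon_i\|x^{(i)}\|^2|\le\sqrt N$. Symmetrization and Theorem 1 give
$$
\mathbb E\sup_{\mathbf S}|L_P(\mathbf S)-L_N(\mathbf S)|\le\frac2N\Big(\sqrt N+2C\sqrt{6NK(d+5)\log(2K)}\Big).\qquad\blacksquare
$$

## Appendix B. Proofs in Section 3.3

### B.1 Proof of Theorem 3

Put $q=\lfloor\log_2K\rfloor-1$ and $m=q\lfloor K/2\rfloor$. Take orthonormal vectors $e_0$, $e_*$, $e_u$ for $u\in[q]$, and $e'_v$ for $v\in[m]$. Define $x_{uv}=(e_u+e'_v)/\sqrt2$.

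Given $\sigma\in\{0,1\}^{q\times m}$, group identical columns and divide each group into as few batches of size at most $q$ as possible. There are at most $m/q+2^q\le K$ batches. For a batch $B$ whose columns have support $A$, let
$$
c_B=\frac1{\sqrt{2q}}\Big(\sum_{u\in A}e_u+\sum_{v\in B}e'_v\Big)+\theta_Be_*,
$$
where $\theta_B$ makes $c_B$ a unit vector. A batch not containing $v$ has inner product at most $1/(2\sqrt q)$ with $x_{uv}$. Therefore
$$
\max_B\langle c_B,x_{uv}\rangle=\frac{1+\sigma_{uv}}{2\sqrt q}. \tag{10}
$$

Now use the points $(e_0+x_{uv})/\sqrt2$ and the lines spanned by $(e_0+c_B)/\sqrt2$. The squared projection of a point onto a line is $(1+\langle c_B,x_{uv}\rangle)^2/4$. By (10), the loss has the form $\alpha-\beta\sigma_{uv}$, where $\alpha$ and $\beta$ depend only on $q$, and $\beta\ge1/(4\sqrt q)$.

Take $d$ mutually orthogonal copies of this configuration. Let the $k$-th subspace be spanned by the $k$-th line from each copy, repeating lines if necessary. We obtain $T=dqm$ points on which every loss vector in $\{\alpha,\alpha-\beta\}^T$ is realized by a model. Note that $2\le T\le2Kd\log^2K\le N$.

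Let $P$ be uniform on these points, and let $N_a$ count the samples equal to point $a$. Giving the smaller loss to the overrepresented points shows that
$$
\mathrm{Gap}\ge\beta\,\mathbb E\sum_a\Big(\frac{N_a}N-\frac1T\Big)_+=\frac{\beta T}{2N}\,\mathbb E\Big|N_1-\frac NT\Big|\ge c\beta\sqrt{\frac TN}.
$$
The last step is Lemma 5. Since $\beta^2T\ge dq\lfloor K/2\rfloor/16$, the theorem follows.

For $K$-means, use the points $x_{uv}$ and the centers $c_B$ directly. Equation (10) gives $\beta=1/\sqrt q$ and $T=qm$. The same calculation completes the proof of Corollary 1. ∎

### B.2 A Configuration with Many Optimal Clusterings

Set
$$
\eta=\tfrac1{100},\qquad s=\lfloor d/2\rfloor,\qquad s'=\lceil d/2\rceil,\qquad M=\lfloor K/3\rfloor,\qquad m=s'M.
$$
Consider a grid with $2s$ rows and $m$ columns. Give each row and each column its own plane, with all planes mutually orthogonal. For a row or column $u$ and $b\in\mathbb R^2$, let $b^{(u)}$ be the copy of $b$ in the plane of $u$.

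Put $b_\pm=(\sqrt{1-\eta},\pm\sqrt\eta)$. The cell in row $u$ and column $v$ contains the four unit vectors
$$
\frac{b_z^{(u)}+\zeta b_z^{(v)}}{\sqrt2},\qquad z,\zeta\in\{\pm1\}.
$$
Let $\mathcal X$ be the set of all these points, so $|\mathcal X|=8ss'M$.

A *rectangle* consists of any $s$ rows and any $s'$ columns. We use two ways of covering its points.

- A *single cover* is the span of $(1,0)^{(u)}$ over its rows and columns. This subspace has dimension $d$ and squared distance $\eta$ from each point of the rectangle.
- A *double cover* consists of the span of the vectors $b_+^{(u)}$ and the span of the vectors $b_-^{(u)}$. These two $d$-dimensional subspaces contain all points of the rectangle.

The next lemma certifies the optimality of models built from these covers.

**Lemma 3.** *If $d\ge C_0$, every subspace $S$ of dimension at most $d$ satisfies*
$$
\sum_{x\in\mathcal X}\big(2\eta-\operatorname{dist}^2(x,S)\big)_+\le4\eta ss'.
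$$

**Proof.** Project $S$ into the span of $\mathcal X$ and enlarge it there to dimension $d$. This does not increase any of the distances. Let $\Pi$ be the resulting projection, with $2\times2$ blocks $\Pi_{uv}$.

For a row or column $u$, let $\mu$ range over the two eigenvalues of $\Pi_{uu}$, and define
$$
\delta_u=\sum_\mu\mu(1-\mu),\qquad\psi_u=\operatorname{tr}\Pi_{uu}-\frac{\delta_u}4\ge0,\qquad\Delta=\sum_u\delta_u\le d.
$$
The identity $\Pi^2=\Pi$ gives $\sum_{v\ne u}\|\Pi_{uv}\|_F^2=\delta_u$.

*Step 1: one cell.* Let $V_{uv}$ be the contribution of cell $(u,v)$ to the sum in the lemma, and put $\beta=\eta/25$. We claim that
$$
V_{uv}\le4\eta\psi_u\psi_v+\frac{8\eta}{\beta^2}\|\Pi_{uv}\|_F^2. \tag{11}
$$
Since $V_{uv}\le8\eta$, we may assume that $\|\Pi_{uv}\|_F<\beta$ and $V_{uv}>0$. Write
$$
\bar\Pi=\tfrac12(\Pi_{uu}+\Pi_{vv}),\qquad r_z=b_z^T\bar\Pi b_z-(1-2\eta),\qquad c_z=b_z^T\Pi_{uv}b_z.
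$$
Then $|c_z|<\beta$, and
$$
V_{uv}=\sum_z\big[(r_z+c_z)_++(r_z-c_z)_+\big]=\sum_z\big[2(r_z)_++(|c_z|-|r_z|)_+\big]. \tag{12}
$$

Denote the eigenvalues of $\Pi_{uu}$ by $1-p_u\ge\kappa_u$, and similarly for $v$. Put $p=p_u+p_v$ and $\kappa=\kappa_u+\kappa_v$. Since $\sum_zb_zb_z^T=2\operatorname{diag}(1-\eta,\eta)$, eigenvalue bounds give
$$
r_z\le2\eta-p/2,\qquad r_++r_-\le2\eta-(1-\eta)p+\eta\kappa. \tag{13}
$$
Because $V_{uv}>0$, some $r_z$ exceeds $-\beta$. Hence $p<4.08\eta$.

Next,
$$
\psi_u\ge1-\tfrac54p_u+\tfrac34\kappa_u\ge(1-\tfrac54p_u)(1+\tfrac34\kappa_u),
$$
and likewise for $v$. Thus $\psi_u\psi_v\ge(1-\frac54p)(1+\frac34\kappa)$, which yields
$$
4\eta\psi_u\psi_v\ge4\eta-5\eta p+2.8\eta\kappa\ge3.79\eta. \tag{14}
$$
On the other hand, (13) gives
$$
\sum_z2(r_z)_+\le4\eta-5\eta p+2\eta\kappa.
$$
The remaining terms in (12) vanish if both $|r_z|\ge\beta$. In all cases they total at most $2\beta$, which is at most $0.8\eta\kappa$ when $\kappa\ge0.1$. In either of these situations, (11) follows from (14).

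By symmetry, the only case left is $\kappa<0.1$ and $|r_-|<\beta$. We show that $r_+\le1.8\eta$. Consider the seminorm $\nu(b)=\sqrt{b^T(I-\bar\Pi)b}$, for which $\nu(b_z)^2=2\eta-r_z$. If $r_+>1.8\eta$, then
$$
\nu(b_+)+\nu(b_-)<\big(\sqrt{0.2}+\sqrt{2.04}\big)\sqrt\eta<1.88\sqrt\eta.
$$
We have $b_+-b_-=2\sqrt\eta\,(0,1)$ and $b_++b_-=2\sqrt{1-\eta}\,(1,0)$. The triangle inequality therefore gives
$$
\operatorname{tr}(I-\bar\Pi)\le0.94^2\Big(1+\frac\eta{1-\eta}\Big)<0.9.
$$
This contradicts $\operatorname{tr}(I-\bar\Pi)=1+p/2-\kappa/2>0.95$. So $r_+\le1.8\eta$, and (12) gives $V_{uv}\le3.6\eta+4\beta=3.76\eta$. Together with (14), this proves (11).

*Step 2: all cells.* Let $\Psi_1$ and $\Psi_2$ be the sums of $\psi_u$ over rows and over columns. Then $\Psi_1+\Psi_2=d-\Delta/4$. We claim that
$$
(\Psi_1-\Psi_2)^2\ge\mathbf 1\{d\text{ odd}\}-6\Delta.
$$
Only odd $d$ with $\Delta<1/6$ needs an argument. Let $k_1$ and $k_2$ count the eigenvalues above $1/2$ in the row blocks and the column blocks. Since $|\mu-\mathbf 1\{\mu>1/2\}|\le2\mu(1-\mu)$, we have
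$$
|k_1+k_2-d|\le2\Delta<1,\qquad|\Psi_1-k_1|+|\Psi_2-k_2|\le3\Delta.
$$
Thus $k_1+k_2=d$ is odd, so $|\Psi_1-\Psi_2|\ge1-3\Delta$. This proves the claim.

Using $\Delta\le d$ and $4ss'=d^2-\mathbf 1\{d\text{ odd}\}$, we get
$$
4\Psi_1\Psi_2=(d-\Delta/4)^2-(\Psi_1-\Psi_2)^2\le4ss'-(d/4-6)\Delta.
$$
Summing (11) over the cells now gives
$$
\sum_{u,v}V_{uv}\le4\eta ss'-\eta\big(d/4-6-8/\beta^2\big)\Delta.
$$
This is at most $4\eta ss'$ when $d\ge24+32/\beta^2$. ∎

Let $P_0$ be uniform on $\mathcal X$. Every model satisfies
$$
\ell(x,\mathbf S)\ge2\eta-\sum_k\big(2\eta-\operatorname{dist}^2(x,S_k)\big)_+.
$$
Averaging over $\mathcal X$ and applying Lemma 3, we obtain
$$
L_{P_0}(\mathbf S)\ge L_*:=\eta\,\frac{4M-K}{2M}\qquad\text{for every model }\mathbf S. \tag{15}
$$
Now partition the grid into any $2M$ rectangles. Give $K-2M$ of them double covers and the other $4M-K$ single covers. This uses exactly $K$ subspaces. The losses $0$ and $\eta$ assigned by these covers have average $L_*$, so every such model is optimal for $P_0$.

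### B.3 Proof of Theorem 4

We perturb $P_0$ and apply Assouad's method.

*The distributions.* Put $q=\min\{s,\lfloor\log_2K\rfloor-6\}$, and divide $[s]$ into nearly equal sets $E_1,\dots,E_q$. Index the rows by $(a,\tau)\in[s]\times\{\pm1\}$. For a point $x$ in row $(a,\tau)$ and column $v$, with $a\in E_h$, define its sign $\tau(x)=\tau$ and its block $b(x)=(v,h)$.

Each block $b$ has mass $P_0(b)\le2/(mq)$, divided equally between the two signs. For $\sigma\in\{\pm1\}^{m\times q}$, let
$$
P_\sigma(x)=P_0(x)\big(1+\delta\,\tau(x)\sigma_{b(x)}\big),\qquad\delta=\min\Big\{\frac12,\ \frac\eta8\sqrt{\frac{mq}N}\Big\}.
$$

*A model that knows $\sigma$.* Group the columns by their patterns $(\sigma_{v,h})_{h\le q}$, and form batches of $s'$ columns with a common pattern. Fewer than $2^qs'$ columns remain, and we batch them arbitrarily. This gives $M$ batches, of which at most $2^q\le K/64$ mix different patterns.

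In a batch with a common pattern, the cells where $\tau(x)\sigma_{b(x)}=1$ form one rectangle, and the other cells form a second. Give the first a double cover and the second a single cover. In a mixed batch, split the rows into any two equal sets and again use one cover of each kind. Finally, use the remaining $K-3M\le2$ subspaces to turn that many single covers into double covers.

The assigned losses have $P_0$-average $L_*$. For $K\ge128$, at least three quarters of the columns have assigned loss $\eta$ exactly where $\tau(x)\sigma_{b(x)}=-1$, and zero elsewhere. Passing from $P_0$ to $P_\sigma$ lowers the mean assigned loss in each such column by $\delta\eta/2$. It raises the mean in any other column by at most $\delta\eta/2$. Hence
$$
\inf_{\mathbf S}L_{P_\sigma}(\mathbf S)\le L_*-\frac{\delta\eta}4. \tag{16}
$$

*A learner that sees only samples.* For every model,
$$
L_{P_\sigma}(\mathbf S)=L_{P_0}(\mathbf S)+\delta\sum_b\sigma_bF_b(\mathbf S),\qquad F_b(\mathbf S)=\sum_{x:\,b(x)=b}P_0(x)\tau(x)\ell(x,\mathbf S).
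$$
Here $|F_b|\le P_0(b)/2$. If $\sigma$ and $\sigma'$ differ only in block $b$, then
$$
\mathrm{KL}(P_\sigma\|P_{\sigma'})=P_0(b)\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{8\delta^2}{mq}.
$$
By Pinsker's inequality, the corresponding laws of $N$ samples have total variation distance at most $2\delta\sqrt{N/(mq)}\le\eta/4$.

Draw $\sigma$ uniformly. Conditioning on all its coordinates except $\sigma_b$ shows that every learner satisfies
$$
\big|\mathbb E[\sigma_bF_b(\hat{\mathbf S})]\big|\le\frac{\eta P_0(b)}8.
$$
Summing over blocks and using (15) gives $\mathbb E\,L_{P_\sigma}(\hat{\mathbf S})\ge L_*-\delta\eta/8$.

By (16), the average excess risk is at least $\delta\eta/8$. Since $mq\ge cKd\min\{d,\log K\}$, the theorem follows. ∎

## Appendix C. Auxiliary Results

The first lemma is the convex-hull form of the majorizing measure theorem [Tal87]; see also [Tal21, Chapter 2].

**Lemma 4.** *For every finite subset $T$ of a Hilbert space, there are vectors $z_2,z_3,\dots$ with $\|z_j\|\sqrt{\log j}\le C\gamma(T)$ such that every element of $T$ equals $\sum_{j\ge2}p_jz_j$ for some probability vector $p$.*

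Theorem 2 does not need this lemma. For a gradient set of size $K$, one can list its elements followed by zeros and take $\rho_i=\sqrt{\log(K+1)}\,\max_{g\in G_i}\|g\|$ in (2).

**Lemma 5.** *If $2\le T\le N$ and $X\sim\mathrm{Binomial}(N,1/T)$, then $\mathbb E|X-N/T|\ge\sqrt{N/(10T)}$.*

**Proof.** Let $\xi=X-N/T$. Its variance satisfies $v\ge N/(2T)\ge1/2$, and its fourth moment is at most $v+3v^2\le5v^2$. Hölder's inequality gives
$$
\mathbb E|\xi|\ge\frac{v^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\sqrt{v/5}\ge\sqrt{\frac N{10T}}.\qquad\blacksquare
$$
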